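# Feature Learning Can Amplify Finite Width Variance by exp(Θ(γ²)) in Centered Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large the initialization variance of a mean field network can be as a function of the feature learning strength $\gamma$. We study two-layer networks of width $N$ with standard Gaussian weights and the initial output subtracted, trained by gradient flow on the square loss. In the two-layer models solved by Bordelon and Pehlevan, richer training reduces the variance of the final predictions and kernels. We show that it can instead increase this variance exponentially. Our example has cosine activation and a fixed symmetric dataset of three points. For every sufficiently small fixed $c>0$ and large $\gamma$, a network of width $N\approx e^{c\gamma^2}$ fits these points with high probability, on a time scale independent of $\gamma$. Yet its test predictions and tangent kernel have variance bounded away from zero at all times $t\ge2$, including at convergence. The order $\gamma^2$ is optimal: on any fixed dataset and time interval, and for any bounded activation with two bounded derivatives, the prediction variance is at most $e^{O(\gamma^2)}/N$. For orthogonal inputs this improves to $e^{O(\gamma^{4/3})}/N$.

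## 1 Introduction

In the mean field parameterization, a network continues to learn features as its width tends to infinity [2, 3, 4]. The resulting limit is deterministic, and a parameter $\gamma$ sets how far the features move. To use this limit as a model of finite networks, one needs to know how the required width depends on $\gamma$.

Bordelon and Pehlevan [1] computed the leading $1/N$ covariance of kernels and predictions without expanding in $\gamma$. In their two-layer examples, increasing $\gamma$ suppresses the final fluctuations and brings the network closer to its limit. Experiments point the same way [6, 7]. One might hope to turn these findings into a general guarantee, or at least to show that width polynomial in $\gamma$ suffices when training succeeds quickly.

We show that no such guarantee exists. For centered two-layer networks trained by gradient flow, our contributions are as follows.

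1. On a fixed three-point task with cosine activation, we prove that the variance of the final test predictions and tangent kernel is of order one at widths $e^{c\gamma^2}$, for every sufficiently small fixed $c>0$.
2. We prove an upper bound of the same exponential order at fixed time, for all bounded activations with two bounded derivatives. In this class the worst-case width needed for concentration is $\exp(\Theta(\gamma^2))$.
3. In the same class, we prove that width $\exp(O(\gamma^{4/3}))$ suffices for orthogonal inputs. A single sample or whitened data therefore cannot exhibit the worst case.

### 1.1 Related Works

Mei, Misiakiewicz and Montanari [4] proved finite-time approximation bounds for two-layer networks with bounded initial readouts. Our general upper bound is a Grönwall argument in that tradition, with Gaussian readouts and explicit dependence on $\gamma$. Central limit theorems are available for shallow networks [8, 9] and for a class of tensor programs [10]. They keep the model fixed as $N\to\infty$. Longer times can be treated under assumptions on curvature or loss decay [11, 12].

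The closest lower bound we know is due to Wang and Yang [13]. They show that sampling noise can excite a motion that is invisible in the linearized predictions, so that the required width is exponential in a power of the inverse accuracy. Their examples have fixed readouts and designed or tuned initial laws. Their discrepancy concerns training predictions, appears at times growing with $N$, and vanishes as a power of $1/\log N$. Ours arises from Gaussian initialization, reaches order one in bounded time, and survives interpolation. Our large parameter is $\gamma$ rather than time, so neither result contains the other. Instabilities of mean field limits also occur in kinetic theory [14].

Our construction draws on two known ideas. One is that neurons can collapse onto a few points and later split [15, 16]. The other is that slow passage through a bifurcation delays instability and lets a tiny perturbation decide the outcome [17, 18, 19].

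## 2 Problem Setup

We consider the network

$$F(x,t)=\frac1{\gamma N}\sum_{i=1}^N a_i(t)\,\phi(w_i(t)\cdot x),\qquad f(x,t)=F(x,t)-F(x,0),$$

with independent standard Gaussian initial parameters. The input normalization is absorbed into $x$. We call $f$ the *centered* network [5]. It is the convention under which the initial errors equal the labels, as they do in the general propagator of [1, App. E].

The errors are $\Delta_\mu=y_\mu-f(x_\mu)$. We run gradient flow on $\frac12\sum_\mu\Delta_\mu^2$ with learning rate $N\gamma^2$. Write $\alpha_i=a_i/\gamma$, and let $\langle\cdot\rangle$ denote an average over neurons. Then

$$\dot\alpha_i=V(w_i),\qquad \dot w_i=\gamma^2\alpha_i\nabla V(w_i),\qquad V(w)=\sum_\mu\Delta_\mu\phi(w\cdot x_\mu).\tag{1}$$

The feature kernel and the tangent kernel are

$$\Phi(x,x')=\langle\phi(w\cdot x)\phi(w\cdot x')\rangle,\qquad K(x,x')=\Phi(x,x')+\gamma^2(x\cdot x')\langle\alpha^2\phi'(w\cdot x)\phi'(w\cdot x')\rangle .$$

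On the training set $\dot\Delta=-K\Delta$. For bounded $\phi$ it follows that

$$|\Delta(t)|\le|y|,\qquad|\dot\alpha_i|\le C,\tag{2}$$

with $C$ independent of $N$ and $\gamma$. Probabilities and variances refer to the initialization.

## 3 Upper Bounds in the Rich Regime

We first bound how much training can amplify the initial randomness.

**Proposition 1.** *Let $\phi\in C^2$ with $\phi,\phi',\phi''$ bounded. Fix a finite dataset and a horizon $T$. There is a constant $C$ such that for all $N\ge1$, $\gamma\ge1$, $t\le T$ and $x,x'$,*

$$\operatorname{Var}f(x,t)+\operatorname{Var}\Phi(x,x',t)\le(1+|x|^2+|x'|^2)\,\frac{e^{C\gamma^2}}N .$$

*If the training inputs are pairwise orthogonal, the same holds with $\gamma^{4/3}$ in place of $\gamma^2$.*

The proof is in App. A. The rate $\gamma^2$ is visible in (1): once $\alpha_i$ is of order one, the first layer moves $\gamma^2$ times faster than $\alpha_i$.

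## 4 Variance Can Be of Order One at Exponential Width

Fix $p>q>0$, take $\phi=\cos$, and train on

$$x_0=(0,0),\quad x_\pm=(\sqrt p,\pm\sqrt q),\qquad y_0=4,\quad y_\pm=1.\tag{3}$$

Since cosine is even, any two planar inputs of equal norm that are neither parallel nor orthogonal can serve as $x_\pm$.

Let $\nu$ be the standard Gaussian distribution of test inputs. We track $f$ and the train–test tangent kernel

$$K_\star(x,t)=K(x,x_0,t)=\Phi(x,x_0,t)=\langle\cos(w\cdot x)\rangle .$$

**Proposition 2.** *Consider the centered cosine network on (3). There are $v,\ell_0>0$, depending only on $p,q$, such that the following hold whenever $\gamma\to\infty$ and $\frac{\log N}{2\gamma^2}\to\ell\in(0,\ell_0]$.*

*(a) With probability tending to one, the weights converge as $t\to\infty$, the limit interpolates the data, and $|\Delta(t)|\le32e^{-t}+o(1)$ uniformly in $t$.*

*(b) For all large $\gamma$ and every $t\in[2,\infty]$,*

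$$\int\operatorname{Var}f(x,t)\,d\nu(x)\ge v,\qquad\int\operatorname{Var}K_\star(x,t)\,d\nu(x)\ge v .$$

*At $t=\infty$ the variances are conditional on convergence of the weights.*

The proof is in Apps. B–F. Combining the two propositions, on this task and for every fixed $t\ge2$,

$$\sup_{N\ge1}\ N\int\operatorname{Var}f(x,t)\,d\nu(x)=\exp\big(\Theta(\gamma^2)\big),$$

and likewise for $K_\star$. Predictions at fixed time always concentrate, in the class of Proposition 1, when $1\le\gamma=o(\sqrt{\log N})$. They can fail to concentrate when $\gamma$ is any sufficiently large fixed multiple of $\sqrt{\log N}$. In that case no deterministic predictor approximates a single run in mean square.

### 4.1 Collapse Followed by Delayed Splitting

We describe the mechanism informally. Write a neuron's preactivations as $w\cdot x_\pm=u\pm z$. Early in training, neurons climb to the maxima of $\cos u\cos z$. Measure $u$ and $z$ from these maxima. The subtracted initial output leaves a random difference $\epsilon_0$, of size about $1/(\gamma\sqrt N)$, between the errors on $x_-$ and $x_+$.

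| Stage | Errors on $x_\pm$ | Typical neuron |
|---|---|---|
| Collapse | positive | $u$ and $z$ shrink at rates proportional to $p\gamma^2$ and $q\gamma^2$ |
| Reversal | pass through zero | $u\approx\epsilon_0z$, up to subexponential factors |
| Growth | negative | $u$ grows to order one while $z$ stays exponentially small |
| Fit | tend to zero | a positive fraction of neurons move along $u$ |

The large label at $x_0$ causes the reversal by making the other two predictions overshoot. The network cannot correct $\epsilon_0$ at that time, because the motion of neurons enters $f(x_+)-f(x_-)$ only through the product $uz$. Thus the sign of $u$ is overwritten by the sign of $\epsilon_0z$ in almost every neuron. One random sign steers the whole layer, and averaging over neurons cannot remove it.

## 5 Discussion

The variance reduction found in [1] does not extend to all smooth two-layer models, even when training is fast and ends at zero loss. In our example, any bound $\Sigma/N+R/N^2$ on the test variance that holds at all widths must have $\max(\Sigma,R)\ge e^{c\gamma^2}$. We do not determine which coefficient is large.

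The lower bound is a worst-case statement. It uses a periodic activation, symmetric data, and the subtracted initial output as its source of noise. It makes no claim about tanh, ReLU or uncentered networks, or about widths $e^{o(\gamma^2)}$. The constants in the two exponents do not match, and we do not know whether $4/3$ is optimal for orthogonal inputs. It would be useful to find conditions on the data under which polynomial width suffices.

## References

[1] B. Bordelon and C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. NeurIPS, 2023.

[2] B. Bordelon and C. Pehlevan. Self-consistent dynamical field theory of kernel evolution in wide neural networks. NeurIPS, 2022.

[3] G. Yang and E. Hu. Tensor programs IV: Feature learning in infinite-width neural networks. ICML, 2021.

[4] S. Mei, T. Misiakiewicz and A. Montanari. Mean-field theory of two-layers neural networks: dimension-free bounds and kernel limit. COLT, 2019.

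[5] L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[6] M. Geiger, S. Spigler, A. Jacot and M. Wyart. Disentangling feature and lazy training in deep neural networks. J. Stat. Mech., 2020.

[7] A. Atanasov, B. Bordelon, S. Sainathan and C. Pehlevan. The onset of variance-limited behavior for networks in the lazy and rich regimes. ICLR, 2023.

[8] J. Sirignano and K. Spiliopoulos. Mean field analysis of neural networks: A central limit theorem. Stoch. Proc. Appl., 2020.

[9] Z. Chen, G. Rotskoff, J. Bruna and E. Vanden-Eijnden. A dynamical central limit theorem for shallow neural networks. NeurIPS, 2020.

[10] G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz and D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.

[11] M. Glasgow, D. Wu and J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.

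[12] M. Glasgow and J. Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.

[13] Y. Wang and J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.

[14] D. Han-Kwan and T. Nguyen. Instabilities in the mean field limit. J. Stat. Phys., 2016.

[15] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.

[16] B. Li, M. Li, D. Wu and T. Wang. Gradient descent on two ReLU neurons: Global landscape and bifurcation dynamics. arXiv:2610.42118.

[17] A. Neishtadt. Persistence of stability loss for dynamical bifurcations I. Differential Equations, 1987.

[18] D. Kondepudi and G. Nelson. Weak neutral currents and the origin of biomolecular chirality. Nature, 1985.

[19] N. Berglund and B. Gentz. Pathwise description of dynamic pitchfork bifurcations with additive noise. Probab. Theory Relat. Fields, 2002.

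[20] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

# Appendix

## A Proof of the Upper Bounds

Notation in this appendix is local, and constants depend on $\phi$, the data and $T$. We use two standard facts [20].

- **Efron–Stein.** A symmetric function $O$ of $N$ i.i.d. variables satisfies $\operatorname{Var}O\le\frac N2\mathbb E(\delta O)^2$, where $\delta O$ is its change when the first variable is resampled.
- **Gaussian concentration.** An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $s$ with probability at most $e^{-s^2/2L^2}$.

Resample neuron 1 and mark the second run with a tilde. Put

$$m_i=1+|\alpha_i(0)|,\qquad d_i=|\delta\alpha_i|+|\delta w_i|,$$

$$g=\frac{1+|a_1(0)|+|\tilde a_1(0)|}N,\qquad d=g+\frac1N\sum_{i\ge2}m_id_i .$$

By (2), $|\alpha_i|,|\tilde\alpha_i|\le Cm_i$ for $i\ge2$. Hence $|\delta f(x)|+|\delta\Phi(x,x')|\le C(1+|x|+|x'|)\,d$, and it suffices to bound $N^2\mathbb Ed^2$. For bounded $N$ the proposition already follows from (2), so we take $N$ larger than a constant.

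### A.1 General Inputs

For $i\ge2$, (1) gives $\dot d_i\le C\gamma^2m_i(d_i+d)$ with $d_i(0)=0$. Therefore

$$d(t)\le g+C\gamma^2\int_0^t\big\langle m^2e^{C\gamma^2m(t-s)}\big\rangle\,d(s)\,ds .$$

Let $H=\langle e^{2C\gamma^2mT}\rangle$. By Cauchy–Schwarz and Jensen, the average in the integral is at most $\langle m^4\rangle^{1/2}H^{(t-s)/2T}$. Grönwall's inequality for $H^{-t/2T}d(t)$ gives

$$d(t)\le g\,H^{1/2}\exp\big(CT\gamma^2\langle m^4\rangle^{1/2}\big).$$

We have $\mathbb Eg^6\le CN^{-6}$ and $\mathbb EH^3\le e^{C\gamma^2}$. Also $\gamma^2\langle m^4\rangle^{1/2}\le2\gamma^2+2\langle a(0)^4\rangle^{1/2}$. The function $\langle a(0)^4\rangle^{1/4}$ is $N^{-1/4}$-Lipschitz with mean at most $3^{1/4}$, so any fixed exponential moment of its square is bounded for large $N$. Hölder's inequality now gives $N^2\mathbb Ed^2\le e^{C\gamma^2}$.

### A.2 Orthogonal Inputs

The preactivation $h_{i\mu}=w_i\cdot x_\mu$ is now the solution of $dh/ds=|x_\mu|^2\phi'(h)$ evaluated at $s_{i\mu}=\gamma^2\int_0^t\alpha_i\Delta_\mu$. Along this solution $\phi(h)$ is nondecreasing and Lipschitz. Thus, for $i\ge2$ and $\phi_{i\mu}=\phi(h_{i\mu})$,

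$$\delta\phi_{i\mu}=k_{i\mu}\,\delta s_{i\mu},\quad 0\le k_{i\mu}\le C,\qquad|\delta w_i|\le C\sum_\mu|\delta s_{i\mu}| .$$

Let $\tau_\mu=\int_0^t\delta\Delta_\mu$. Integration by parts gives

$$\delta s_{i\mu}=\gamma^2(\alpha_i\tau_\mu+r_{i\mu}),\qquad r_{i\mu}=\int_0^t(\tilde\Delta_\mu\,\delta\alpha_i-\dot\alpha_i\tau_\mu),$$

$$\delta\alpha_i=\sum_\mu\Big[\tau_\mu\phi_{i\mu}+\int_0^t(\tilde\Delta_\mu\,\delta\phi_{i\mu}-\tau_\mu\dot\phi_{i\mu})\Big].$$

Write $\|X\|^2=N^{-1}\sum_{i\ge2}|X_i|^2$ and $M=\langle m^2\rangle^{1/2}$. The definition of the errors gives

$$\dot\tau_\mu=-\Big(\frac{\gamma^2}N\sum_{i\ge2}\alpha_i^2k_{i\mu}\Big)\tau_\mu+O\big(\gamma^2M\|r\|+\|\delta\alpha\|+g\big).$$

The first term can only decrease $|\tau_\mu|$. Let $\mathsf t,\mathsf a,\mathsf r$ be the suprema over $[0,T]$ of $e^{-\lambda t}$ times $|\tau|,\|\delta\alpha\|,\|r\|$. Using $|\dot\phi_{i\mu}|\le C\gamma^2m_i$, we obtain

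$$\mathsf r\le\frac C\lambda(\mathsf t+\mathsf a),\qquad\mathsf a\le C\mathsf t+\frac{C\gamma^2}\lambda(M\mathsf t+\mathsf r),\qquad\mathsf t\le\frac C\lambda(\gamma^2M\mathsf r+\mathsf a+g).$$

Choose $\lambda=C'M\gamma^{4/3}$ with $C'$ large. The first two inequalities give $\mathsf a\le C\gamma^{2/3}\mathsf t$ and $\mathsf r\le C\gamma^{2/3}\mathsf t/\lambda$. The third then gives $\mathsf t\le Cg$. Hence $d\le g\,e^{CM\gamma^{4/3}}$. Since $M\le1+\langle a(0)^2\rangle^{1/2}/\gamma$, Gaussian concentration and Cauchy–Schwarz yield $N^2\mathbb Ed^2\le e^{C\gamma^{4/3}}$. ∎

## B Equations for the Three-Point Task

Define $h_\pm=w\cdot x_\pm=u\pm z$. Initially $u$ and $z$ are independent centered Gaussians with variances $p$ and $q$. Put

$$D=\Delta_0,\qquad E=\Delta_++\Delta_-,\qquad\epsilon=\Delta_--\Delta_+,\qquad\psi=\cos u\cos z .$$

Equation (1) becomes

$$\begin{aligned}\dot\alpha&=D+E\psi+\epsilon\sin u\sin z,\\ \dot u&=p\gamma^2\alpha\,(-E\sin u\cos z+\epsilon\cos u\sin z),\\ \dot z&=q\gamma^2\alpha\,(-E\cos u\sin z+\epsilon\sin u\cos z).\end{aligned}\tag{4}$$

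Let $\langle\cdot\rangle_0$ be the average at time zero, and set $\epsilon_0=2\langle\alpha\sin u\sin z\rangle_0$. Then

$$D=4-\langle\alpha\rangle+\langle\alpha\rangle_0,\qquad E=2-2\langle\alpha\psi\rangle+2\langle\alpha\psi\rangle_0,\qquad\epsilon=\epsilon_0-2\langle\alpha\sin u\sin z\rangle.\tag{5}$$

We call the maxima of $\psi$ *peaks*. They are the points $(j\pi,k\pi)$ with $j\equiv k\pmod2$. Translating a neuron by a peak leaves (4) and (5) unchanged.

The following functions will describe the collapsed network:

$$b(t)=2(1-e^{-3t}),\qquad\Lambda(t)=\int_0^t2b(1-b)=\frac{b^2+2b}3-4t .$$

The function $\Lambda$ increases until $t_*=\frac13\log2$, where $b=1$, and then decreases. It is negative for $t\ge2/3$. Set

$$A=\Lambda(t_*)>0,\qquad\eta=\frac{q(p-q)A}{12p^2},$$

and define $t_-<t_*<t_+$ by $\Lambda(t_\pm)=A-\eta$. Note that $qA\ge12p\eta$.

**Order of choices.** First fix a small $t_1\in(0,t_-)$ depending on $p,q$. Lemma 1 supplies $\delta>0$, and we set

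$$\ell_0=\min\{\delta^2/9,\ (p-q)\eta/2\}.$$

Given $\ell\le\ell_0$, fix any sufficiently small $\theta\in(0,\ell)$. Define $\xi$ and a time $t_2>t_+$ by

$$\xi(t)=(p-q)A-\ell-p\Lambda(t),\qquad\xi(t_2)=-\theta .$$

This time exists because $\xi(t_+)<-\ell$. It satisfies

$$q\Lambda(t_2)\ge6p\eta,\qquad t_2<1.\tag{6}$$

Finally let $\gamma\to\infty$. Constants $c,C$ and $O(\cdot)$ depend only on $p,q$. All statements hold on an event whose probability tends to one, and $o(1)$ is uniform over the neurons and times concerned. Differential inequalities hold almost everywhere.

The Gaussian maximum bound and the law of large numbers give $\max_i|\alpha_i(0)|\le3\sqrt\ell$ and $\langle|a|\rangle_0\le1$. The variable $\gamma\sqrt N\epsilon_0$ converges to a nondegenerate Gaussian, so

$$\epsilon_0=\sigma e^{-(\ell+o(1))\gamma^2},\qquad\sigma\in\{-1,1\}.\tag{7}$$

## C Collapse onto the Peaks

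We need two descriptions of the collapse. The first is coarse, but excludes a fraction of neurons much smaller than $|\epsilon_0|$. The second is precise, and excludes a fraction $o(1)$.

Let $U=2-\cos h_+-\cos h_-=2(1-\psi)$. Call a neuron *captured* if $U(t_1/2)\le1$.

**Lemma 1.** *For every sufficiently small $t_1$ there is $\delta>0$ such that, if $3\sqrt\ell\le\delta$, all but $\gamma^7$ neurons are captured. Captured neurons satisfy $U(t_1)\le e^{-ct_1^2\gamma^2}$ and $0<\alpha(t_1)\le8t_1$.*

*Proof.* We will choose $\delta\le t_1/4$. Let $\mathcal S$ be the deterministic set of error paths on $[0,t_1]$ generated by all initializations with $\max_i|\alpha_i(0)|\le\delta$. By (2), these paths satisfy $|\Delta-y|\le Ct_1$.

*Step 1: a neuron that is not captured lingers near another critical point.* Fix a path in $\mathcal S$ and let it drive one neuron with $|\alpha(0)|\le\delta$. For small $t_1$ we have $1\le\dot\alpha\le7$, so $t/2\le\alpha\le8t$ for $t\ge2\delta$.

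Let $G\succ0$ be the Gram matrix of $x_\pm$, and write $h=(h_+,h_-)$. Then

$$\dot h=-\gamma^2\alpha\,G\operatorname{diag}(\Delta_+,\Delta_-)\sin h .$$

Since $\Delta_\pm=1+O(t_1)$, we have

$$\dot U\le-c\gamma^2\alpha|\sin h|^2\ \text{ if }\alpha>0,\qquad|\sin h|^2\ge U\ \text{ if }U\le1.\tag{8}$$

This proves the assertions about captured neurons.

Fix a small constant $r$, and then large constants $J$ and $L$. Put $s_j=2\delta L^j$, with $\delta$ defined by $s_J=t_1/2$. Say that the neuron *$r$-lingers* if, throughout some window $[s_j,s_{j+1}]$ with $0\le j<J$, it stays in a component of $\{|\sin h|<r\}$ containing no peak.

In the clock $\gamma^2\int\alpha\,dt$, each window has length at least one for large $\gamma$, and $\log|\sin h|$ is Lipschitz. By (8), $U$ drops by at least $cr^2$ in any window where $|\sin h|\ge r$ at some time. Since $0\le U\le4$, this cannot happen in all $J$ windows when $J$ is large. A neuron that does not $r$-linger is therefore captured.

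*Step 2: lingering is unlikely for a fixed path.* Consider two trajectories that $2r$-linger near the same critical point $h^*$ in window $j$. Let $(d_a,d)$ be their difference in the coordinates $(a,h)$. Put

$$S=\operatorname{diag}(\cos h^*),\qquad Q=-d^\top Sd-d_a^2 .$$

The equations of motion give

$$\dot d=-\gamma^2\alpha\big[GSd+O((r+t_1)|d|)\big]+O(\gamma|d_a|),\qquad|\dot d_a|\le C\gamma|d| .$$

While $Q>0$ we have $|d_a|\le|d|$. Since $\alpha\ge\delta$, for large $\gamma$ it follows that

$$\dot Q\ge c\gamma^2\alpha|d|^2\ge c\gamma^2\alpha Q .$$

As $h^*$ is not a peak, some diagonal entry of $S$ is $-1$. If the two states at time $s_j$ differ only in that coordinate, then $Q(s_j)=|d(s_j)|^2$. Since $Q(s_{j+1})\le C$, we get $|d(s_j)|\le Ce^{-c\gamma^2s_{j+1}^2}$. By Fubini, the lingering states at time $s_j$ have volume at most $C\gamma e^{-c\gamma^2s_{j+1}^2}$ in the coordinates $(a,h\bmod2\pi)$.

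The initial density in these coordinates is bounded. Up to time $s_j$, the divergence of the flow along the trajectories considered is at most $C\gamma^2s_j$ in absolute value. Their density at time $s_j$ is therefore at most $Ce^{C\gamma^2s_j^2}$. Choose $L$ large and sum over the windows. The probability that $|\alpha(0)|\le\delta$ and the neuron $2r$-lingers is then at most $e^{-\delta^2\gamma^2}$.

*Step 3: a union bound over paths.* The vector field of the full network is entire. It is bounded in supremum norm by $C\gamma^2$ on the unit complex polydisc around any real state with $\max_i|\alpha_i|\le1$. Every path in $\mathcal S$ thus extends holomorphically, with bound $C$, to discs of radius $c\gamma^{-2}$ around all $t\in[0,t_1]$.

To approximate such a path within $e^{-C_1\gamma^2}$, use Taylor polynomials on $O(\gamma^2)$ intervals. Each needs $O(\gamma^2)$ rescaled coefficients, and each coefficient needs $O(\gamma^2)$ bits. Hence $\mathcal S$ contains an $e^{-C_1\gamma^2}$-net of size $e^{O(\gamma^6)}$.

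The single-neuron vector field is $C\gamma^2$-Lipschitz in the state and the errors. For large $C_1$, Grönwall's inequality shows that a neuron which $r$-lingers under the true path $2r$-lingers under the nearest net path.

Under a fixed net path the neurons are independent. The probability that at least $\gamma^7$ of them have $|\alpha(0)|\le\delta$ and $2r$-linger is at most $(Ne^{-\delta^2\gamma^2})^{\gamma^7}\le e^{-\gamma^7}$. A union bound over the net finishes the proof. ∎

### C.1 Typical Neurons

In the time $s=\gamma t$, equation (4) with $\Delta=y$ reads

$$a'=4+2\psi,\qquad u'=-2pa\sin u\cos z,\qquad z'=-2qa\cos u\sin z.\tag{9}$$

Here $w$ follows gradient ascent of $\psi$, with a clock $\int2a\,ds$ tending to $+\infty$. The lines $\sin u=0$ and $\sin z=0$ are invariant, and all critical points of $\psi$ are nondegenerate. Almost every initial condition therefore converges to a peak $(u^*,z^*)$ with

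$$|u(0)-u^*|<\pi,\qquad0<|z(0)-z^*|<\pi .$$

Set $\zeta=\operatorname{sign}(z(0)-z^*)$. The variables $u^*,z^*,\zeta$ depend only on the neuron's own initial parameters. Equation (9) conserves $|\sin u|^q/|\sin z|^p$, so $(u-u^*)/(z-z^*)\to0$.

For $t\le s_{\max}/\gamma$, (2) gives $|\Delta-y|\le C(1+s_{\max})/\gamma$. The true trajectories thus converge to those of (9), uniformly on compact sets of initial conditions and of $s$. Apply the law of large numbers and let $s_{\max}\to\infty$ sufficiently slowly. We obtain a time $t_0=o(1)$ and a set $\mathcal B$ of $(1-o(1))N$ neurons, called the *bulk*, which at time $t_0$ satisfy

$$0<\alpha=o(1),\qquad|u-u^*|\le|z-z^*|=o(1),\qquad\zeta(z-z^*)\ge1/\gamma.\tag{10}$$

By (8), bulk neurons are captured and stay within $o(1)$ of their peaks until $t_1$.

Suppose they stay within $o(1)$ of their peaks on an interval $[t_0,t]\subset[0,1]$. All $\alpha_i$ are bounded, so (4) and (5) give $\frac d{dt}\langle\alpha\rangle=6-3\langle\alpha\rangle+o(1)$. On that interval,

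$$D=4-b+o(1),\quad E=2(1-b)+o(1),\quad\epsilon=o(1),\quad\alpha_i=b+o(1)\ \ (i\in\mathcal B).\tag{11}$$

## D Transfer of the Random Sign

In Apps. D and E, the coordinates $u,z$ of a captured neuron are measured from its peak. Its distance to the peak is $\rho=(u^2/p+z^2/q)^{1/2}$.

**Lemma 2.** *On $[t_1,t_+]$, captured neurons satisfy $\rho<1/\gamma$ and $0<\alpha=b+O(t_1)$. On $[t_-,t_+]$ they satisfy $\rho\le e^{-(qA-2p\eta)\gamma^2}$, and $\epsilon=(1+o(1))\epsilon_0$.*

*Proof.* Stop when some captured neuron has $\rho=1/\gamma$. Until then (11) holds, and captured neurons have $\dot\alpha=\dot b+o(1)$. This gives the assertion about $\alpha$. By (4),

$$\frac d{dt}\rho^2=-2\gamma^2\alpha\big[E(u^2+z^2)+o(1)\rho^2\big],\qquad q\rho^2\le u^2+z^2\le p\rho^2 .$$

Up to $t_*$, Lemma 1 therefore gives $\gamma^{-2}\log\rho\le-ct_1^2+o(1)$. On $[t_-,t_+]$, use the rate $q$ before $t_*$ and the rate $p$ after it to get

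$$\gamma^{-2}\log\rho\le-qA+p\eta+O(t_1)\le-qA+2p\eta .$$

The stopping time is thus never reached. On $[t_-,t_+]$, (5) and (7) give

$$|\epsilon-\epsilon_0|\le Ce^{-20p\eta\gamma^2}+C\gamma^7/N=o(|\epsilon_0|).\qquad∎$$

**Lemma 3.** *Equation (11) holds on $[t_0,t_2]$, and every bulk neuron satisfies*

$$u(t_2)=\sigma\zeta\,e^{-(\theta+o(1))\gamma^2}.$$

*Proof.* Stop at the first time after $t_1$ when a bulk neuron has $\rho=1/\gamma$. By Lemma 2 this is later than $t_+$, and (11) holds until then. The ratio $R=\sin u/\sin z$ obeys the exact equation

$$\dot R=\gamma^2\alpha\big[-(p-q)E\psi R+\epsilon\,(p\cos^2u-qR^2\cos^2z)\big].\tag{12}$$

By (10), $|R(t_0)|\le1$. This inequality persists up to any fixed time before $t_*$, since there $E$ is bounded below by a positive constant and $\epsilon=o(1)$. While $|R|\le1$, (4) and (10) give

$$\sin z=\zeta\,e^{-(q\Lambda(t)+o(1))\gamma^2}.\tag{13}$$

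On $[t_-,t_+]$, and while $|R|\le1$, Lemma 2 shows that the last term in the bracket of (12) is $\epsilon_0$ times a number in $[c,C]$. Variation of constants yields

$$R(t)=R(t_-)\,e^{(p-q)\gamma^2(A-\eta-\Lambda(t)+o(1))}+\epsilon_0\int_{t_-}^te^{(p-q)\gamma^2(\Lambda(s)-\Lambda(t)+o(1))}\,ds .$$

Both terms are exponentially small on $[(t_-+t_*)/2,\,t_*]$, so $|R|\le1$ persists through $t_*$. For $t\ge t_*$ the exponent in the integral is largest at $s=t_*$. The second term dominates the first because $\ell<(p-q)\eta$. Therefore

$$R(t)=\sigma\,e^{\gamma^2((p-q)(A-\Lambda(t))-\ell+o(1))}.$$

Thus $R$ reaches $\sigma$ at a time $t'<t_+$ with $(p-q)(A-\Lambda(t'))=\ell+o(1)$.

After $t'$, $E$ is negative and bounded away from zero. The equation for $1/R$ then preserves $|\sin z|\le|\sin u|$. By (4), $\sin u$ keeps the sign $\sigma\zeta$ and has logarithmic derivative $-p\gamma^2(\dot\Lambda+o(1))$. Using (13) at $t'$,

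$$\gamma^{-2}\log|\sin u(t)|=-q\Lambda(t')+p\big(\Lambda(t')-\Lambda(t)\big)+o(1)=\xi(t)+o(1).$$

Since $\xi\le-\theta$ on $[t',t_2]$, the stopping time is not reached. ∎

Neurons outside the bulk may leave their peaks before $t_2$. We next show that captured neurons which do so still have small $z$.

**Lemma 4.** *Every captured neuron satisfies $|z(t_2)|\le C|\epsilon_0|$.*

*Proof.* Work on $[t_+,t_2]$, stopped when $|\epsilon|=2|\epsilon_0|$ or some captured neuron has $|z|=1$. By (11), $E\le-c$ and $\dot\alpha\ge\dot b+o(1)>0$. In particular captured neurons have $\alpha>0$.

For such a neuron put

$$Z=|\sin z|,\qquad g=|\sin(u/2)|,\qquad k=|\cos(u/2)|,\qquad\hat\epsilon=|\epsilon/E| .$$

Let a prime denote the derivative in the clock $\gamma^2\int\alpha|E|\,dt$. From (4),

$$Z'\le q\cos z\,(k^2-g^2)Z+2q\hat\epsilon g,\qquad g'\ge p\cos z\,k^2g-p\hat\epsilon Z .$$

For $M_\kappa=Z-\kappa g$ with $0<\kappa\le1$, this gives, whenever $M_\kappa\ge0$,

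$$M_\kappa'\le(q+p\hat\epsilon)M_\kappa+g\Big[(2q+p)\hat\epsilon-\kappa\cos z\,\big((p-q)k^2+qg^2\big)\Big].$$

We have $k^2+g^2=1$ and $\cos z\ge1/2$. The bracket is therefore nonpositive for $\kappa\ge\kappa_0:=C_2|\epsilon_0|$, with $C_2$ a large constant. For $\kappa\in\{\kappa_0,2\kappa_0\}$ we conclude that

$$M_\kappa'\le(q+o(1))M_\kappa\quad\text{whenever }M_\kappa\ge0.\tag{14}$$

As long as $g,Z\le1/\gamma$, we still have $\alpha=b+O(t_1)$. Lemma 2, (14) and (6) then give

$$M_{\kappa_0}\le\exp\Big(\gamma^2\big[-qA+2p\eta+q(A-\Lambda(t_2))+O(t_1)\big]\Big)\le e^{-3p\eta\gamma^2}=o(\kappa_0/\gamma).$$

So $Z\le2\kappa_0$ during this period, and the period can end only with $g=1/\gamma$. At that moment $M_{2\kappa_0}<0$, and by (14) it stays nonpositive afterwards. Hence $Z\le2\kappa_0$ throughout.

Finally, $\langle|\sin u|\rangle=o(1)$ because the bulk is still near its peaks. By (5),

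$$|\epsilon-\epsilon_0|\le C\kappa_0\langle|\sin u|\rangle+C\gamma^7/N=o(|\epsilon_0|).$$

Neither stopping condition is reached. ∎

## E Convergence to Interpolation

Define $B(t)=4-(4-b(t_2))e^{-(t-t_2)}$. It lies in $[1,4]$ for $t\ge t_2$, and it exceeds $5/2$ for $t\ge2$.

**Lemma 5.** *The weights converge and $\Delta(t)\to0$. For $t\in[t_2,\infty]$, all neurons have $|\alpha|\le C$, and $D=4-B+O(\theta)$, $\epsilon=o(1)$. At these times bulk neurons satisfy*

$$\alpha=B+O(\theta),\qquad z=o(1),\qquad0<\sigma\zeta u<\pi .$$

*For $t\in[2,\infty]$, we also have $|E|\le C\sqrt\theta$ and $\langle\psi\rangle\le1/2$.*

*Proof.* Work up to the first time at which equality holds in either of

$$\int_{t_2}^t|E|\le\frac{8\theta}p,\qquad\int_{t_2}^t|\epsilon|\le e^{-\ell\gamma^2/8}.\tag{15}$$

We show that there is no such time when $\theta/\ell$ is small enough.

*Step 1: individual neurons.* We have $\dot D=-D+O(|E|+|\epsilon|)$ and $\dot\alpha_i=-\dot D+O(|E|+|\epsilon|)$. With (11) and (15), these give the assertions about $D$ and $\alpha$. In particular $\alpha\ge1/2$ in the bulk.

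For $X=\sin u$ or $X=\sin z$, (4) gives $|\dot X|\le C\gamma^2(|E||X|+|\epsilon|)$. By Lemmas 3 and 4, bulk neurons therefore satisfy

$$|\sin z|\le e^{-\ell\gamma^2/10},\qquad|\sin u|\ge e^{-C\theta\gamma^2}.\tag{16}$$

By continuity, $z=o(1)$ and $0<\sigma\zeta u<\pi$.

*Step 2: the tangent kernel.* By (16), $|\sin h_\pm|\ge e^{-C\theta\gamma^2}$ in the bulk. We have

$$\Delta^\top K\Delta=\langle V^2\rangle+\gamma^2\big\langle\alpha^2\,|\Delta_+\sin(h_+)x_++\Delta_-\sin(h_-)x_-|^2\big\rangle .$$

Since $x_\pm$ are linearly independent, the second term is at least $e^{-C\theta\gamma^2}(\Delta_+^2+\Delta_-^2)$. Also $V^2\ge\max\{0,\ D^2/2-2(\Delta_+^2+\Delta_-^2)\}$. Together these give $\Delta^\top K\Delta\ge\lambda|\Delta|^2$ with $\lambda=e^{-C\theta\gamma^2}$. Hence

$$|\Delta(t)|\le Ce^{-\lambda(t-t_2)}.\tag{17}$$

*Step 3: the second inequality in (15) is strict.* Let $W=\langle\sin^2z\rangle$, averaged over all neurons. By Lemmas 1 and 4, $W(t_2)\le e^{-\ell\gamma^2}$. Using (4), (5) and $\cos^2z=1-\sin^2z$,

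$$\dot W\le C\gamma^2(|E|+|\epsilon|)W+q\gamma^2\epsilon(\epsilon_0-\epsilon).$$

Since $\epsilon(\epsilon_0-\epsilon)\le|\epsilon_0||\epsilon|$, Grönwall's inequality gives $W\le e^{-2\ell\gamma^2/3}$. Thus

$$|\epsilon|\le|\epsilon_0|+C\sqrt W\le Ce^{-\ell\gamma^2/3}.$$

Take the geometric mean of this bound and (17), and integrate:

$$\int_{t_2}^t|\epsilon|\le C\lambda^{-1}e^{-\ell\gamma^2/6}<e^{-\ell\gamma^2/8}.$$

*Step 4: the positive part of $E$ is negligible.* Let $m=\langle\psi\rangle$. Differentiating (5) gives

$$\dot D=-D-mE+O(|\epsilon|),\qquad\tfrac12\dot E=-mD-k_EE+O(\gamma^2|\epsilon|),\tag{18}$$

where $k_E=\langle\psi^2\rangle+\gamma^2\langle\alpha^2|\nabla_w\psi|^2\rangle\ge m^2$. Step 1 and (5) also give

$$Bm=1-E/2+O(\theta),\tag{19}$$

so $m\ge0$ as long as $E\le1$.

Put $D^-=\max(-D,0)$, $E^+=\max(E,0)$ and $P=(D^-)^2+\frac12(E^+)^2$. By (11), $P(t_2)=0$. While $m\ge0$, (18) implies

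$$\tfrac12\dot P\le-(D^--mE^+)^2+C\gamma^2|\epsilon|\sqrt P .$$

Thus $E^+\le C\gamma^2e^{-\ell\gamma^2/8}$. In particular $E$ never reaches $1$, and $m\ge0$ throughout. Taking the geometric mean with (17) gives $\int_{t_2}^tE^+=o(1)$.

*Step 5: the first inequality in (15) is strict.* For a bulk neuron, (4) and (16) give

$$\gamma^{-2}\frac d{dt}\log|\tan(u/2)|=-p\alpha E\cos z+O(|\epsilon|)\ge\frac p4|E|-C(E^++|\epsilon|).$$

Suppose $\int_{t_2}^t|E|=8\theta/p$. By Lemma 3, every bulk neuron would then have $|\tan(u/2)|\ge e^{(\theta-o(1))\gamma^2}$. This forces $m=-1+o(1)$, contradicting Step 4.

*Step 6: conclusion.* All the estimates above now hold for every $t\ge t_2$. By (17), the errors tend to zero and the velocities in (1) are integrable. So the weights converge, and the estimates pass to $t=\infty$.

By (18), $\frac d{dt}|E|\le C$. For $t\ge2$ we therefore have $|E(s)|\ge|E(t)|-C(t-s)$ on $[t-1,t]$, and (15) gives $|E(t)|\le C\sqrt\theta$. Then (19) and $B>5/2$ give $m\le1/2$. ∎

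**Proof of Proposition 2(a).** For $t\le2$, (2) gives $|\Delta|\le\sqrt{18}\le32e^{-t}$. For $t\ge2$, Lemma 5 gives $|\Delta|\le3e^{1-t}+C\sqrt\theta$. The parameter $\theta$ belongs only to the proof and can be taken arbitrarily small. ∎

## F Variance of the Final Kernel and Predictions

We now prove Proposition 2(b). Return to the original coordinates and fix $t\in[2,\infty]$. All estimates and failure probabilities below are uniform in this choice.

*Step 1: the sign $\zeta$ is correlated with the position of the peak.* Let $\mathcal F$ be generated by all $a_i(0)$ and all $u_i(0),z_i(0)$ modulo $2\pi$. By periodicity, $\mathcal F$ determines $u_i(t)-u_i^*$, the offset $\tilde z_i=z_i(0)-z_i^*$, and $z_i^*$ modulo $2\pi$.

Given $\mathcal F$, the $z_i^*$ are independent. Each is supported on $2\pi\mathbb Z$ or on $\pi+2\pi\mathbb Z$, with weights proportional to $e^{-(z^*+\tilde z_i)^2/2q}$. Both sets are symmetric. Pairing $z^*$ with $-z^*$ shows that

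$$\mathbb E[z_i^*\mid\mathcal F]=-\zeta_i\beta_i,\qquad\beta_i>0 .$$

The $\beta_i$ are i.i.d. and square integrable, with a law depending only on $p,q$. Fix $\beta_0>0$ with $\mathbb P(\beta_i<\beta_0)<1/12$.

*Step 2: the trained weights acquire a correlation with sign $-\sigma$.* Let $\hat u_i=u_i(t)-u_i^*$ when this exists and lies in $(-\pi,\pi)$, and let $\hat u_i=0$ otherwise. It is bounded and $\mathcal F$-measurable, so

$$\mathbb E\,\langle\hat u\,(z^*+\zeta\beta)\rangle^2\le C/N .$$

Also $\langle u^*z^*\rangle=o(1)$, by reflection symmetry and the law of large numbers. Removing $o(N)$ neurons changes these averages by $o(1)$, by Cauchy–Schwarz. Lemma 5 therefore gives

$$\langle\mathbf 1_{\mathcal B}\,uz\rangle=\langle u^*z^*\rangle+\langle\hat uz^*\rangle+o(1)=-\sigma\langle\mathbf 1_{\mathcal B}|\hat u|\beta\rangle+o(1).$$

The same lemma gives $\langle\mathbf 1_{\mathcal B}(1-\cos\hat u)\rangle\ge1/2-o(1)$. Since $1-\cos\hat u\le1/8$ for $|\hat u|\le1/2$, at least $N/6$ bulk neurons have $|\hat u|>1/2$. At least $N/12$ of these have $\beta\ge\beta_0$. Hence

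$$|\langle\mathbf 1_{\mathcal B}\,uz\rangle|\ge\beta_0/24-o(1).$$

*Step 3: test inputs detect this correlation.* Let $\chi(w)$ be $uz$ times a smooth radial cutoff with compact support and values in $[0,1]$, equal to one on a large ball. Bulk neurons satisfy $|w(t)|\le|w(0)|+C$. We can thus fix the ball, depending only on $p,q$, so that the cutoff changes the last average by at most $\beta_0/100$. Since $\chi$ is bounded, the remaining neurons contribute $o(1)$. It follows that $|\langle\chi\rangle|\ge\beta_0/40$.

Write $g^\dagger$ for a function $g$ composed with reflection of the second coordinate. The function $\chi$ is even, and $\chi^\dagger=-\chi$. Fourier inversion gives $\chi(w)=\int\hat\chi(x)\cos(w\cdot x)\,dx$ for a Schwartz function with $\hat\chi^\dagger=-\hat\chi$. Therefore

$$2\langle\chi\rangle=\int\hat\chi\,(K_\star-K_\star^\dagger)\,dx .$$

Because $|K_\star|\le1$, the region outside a large fixed ball contributes at most $\beta_0/40$. Inside that ball the density of $\nu$ is bounded below. Cauchy–Schwarz gives

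$$\|K_\star-K_\star^\dagger\|_{L^2(\nu)}\ge c_0,$$

where $c_0>0$ depends only on $p,q$.

By Lemma 5, $f(x,t)=B(t)K_\star(x,t)+O(\theta)$ uniformly in $x$, with $B(t)>2$. For small $\theta$ we thus also have $\|f-f^\dagger\|_{L^2(\nu)}\ge c_0$. Both bounds hold with probability tending to one.

*Step 4: variance.* Reflecting every initial weight preserves the Gaussian law and exchanges $x_+$ and $x_-$, which have the same label. Hence $f^\dagger$ has the same law as $f$. This remains true conditionally on convergence of the weights, since that event is invariant under the reflection.

If the integrated variance is infinite there is nothing to prove. Otherwise $f$ and $f^\dagger$ have the same mean, so for large $\gamma$

$$\frac{c_0^2}2\le\mathbb E\|f-f^\dagger\|_{L^2(\nu)}^2\le4\int\operatorname{Var}f(x,t)\,d\nu(x).$$

The same argument applies to $K_\star$. This proves Proposition 2(b) with $v=c_0^2/8$. ∎
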